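# Cheap and Expensive Proper Steps of Complete Refinement Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems for Inductive Logic Programming search for clauses by means of refinement operators. Under θ-subsumption, a locally finite operator for an unrestricted search space cannot be both complete and proper. We measure how serious this failure is for clauses built from variables and one binary predicate. Fix such a clause $C$. How many proper refinements of $C$, of any size, are needed so that every target with at most $n$ literals can be reached through one of them? Upward, one per connected component suffices. Downward, we prove a dichotomy for symmetric $C$. At most one is needed if $C$ has a loop or is bipartite. Otherwise the number is $n^{(1-o(1))n}$, which on a logarithmic scale is the number of all such clauses with $n$ literals. The same bound holds for almost every loopless $C$. It follows that a complete downward operator with polynomial branching, adding boundedly many literals per step, needs $\Omega(n)$ consecutive improper steps for some targets. Laird's operator matches this up to a constant factor.

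## 1 Introduction

A learner that has refuted a clause replaces it by specializations or generalizations, which a refinement operator supplies. Clauses equivalent to the refuted one are wasted effort. Van der Laag and Nienhuys-Cheng [12] proved that some waste is unavoidable: in an unrestricted search space ordered by θ-subsumption, a locally finite and complete operator must take improper steps.

Their theorem concerns infinitely many targets at once. It leaves open whether a few well-chosen proper refinements could serve all targets of moderate size. If so, complete operators could be made almost proper. This raises two questions.

1. How many proper refinements of a fixed clause are needed for all targets with at most $n$ literals, if the refinements may be arbitrarily large?
2. How many improper steps must a complete operator take before its first useful proper step?

*Example 1.* Let $K_c=\{p(X_i,X_j)\mid 1\le i,j\le c,\ i\ne j\}$. The downward counterexample of [12] is $K_2$. Adding a directed cycle of length 3 on new variables gives a proper specialization of $K_2$, and so does adding one of length 5. An operator need not choose between these targets at once, since adding a cycle of length 15 is a proper step towards both. In fact one proper step from $K_2$ serves any finite set of targets.

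The clause $K_3$ behaves differently. We construct $n^{(1-o(1))n}$ proper specializations of $K_3$, each with at most $n$ literals, such that no proper step leads towards two of them.

For Question 1 we consider clauses built from variables and one binary predicate, and view them as digraphs. Upward, the answer is at most the number of components (Theorem 2). Downward, it is $n^{(1-o(1))n}$ for every symmetric clause that is loopless and not bipartite, and at most one for every other symmetric clause (Theorem 10). Almost every loopless clause is of the expensive kind (Theorem 11). Simply listing the targets takes $n^{(1+o(1))n}$ clauses, so the exponent is optimal.

For Question 2, the answer is $\Theta(n)$ for the best downward operators with polynomial branching and bounded growth per step (Theorem 13).

**Related work.** Laird [13] defined a complete but improper downward operator, and Niblett [16] discussed the need for non-reduced clauses. Ten Cate and Dalmau [5] study finite complete sets of generalizations, with no bound on the targets. Arias and Khardon [2] showed that the subsumption order has a large branching factor among clauses of bounded size. We bound only the targets, so one large refinement may replace many small ones. Theorem 2 shows how much this can save.

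The closest results concern graph products. Poljak and Rödl [18] found, for each $c\ge3$, two digraphs that are not $c$-colourable although their product is. Hence two refinements of $K_c$ can be necessary. Tardif [19] found, for each $c\ge5$, infinitely many undirected graphs with this property pairwise, so the number needed is unbounded for those clauses. See [6, 22] for further work on products. To our knowledge the rate of growth had not been determined for any $K_c$ with $c\ge 3$. We determine its exponent for every symmetric clause. Unlike Tardif's graphs, our targets are directed, which for $K_3$ is necessary by [7].

The boundary in our dichotomy is that of Hell and Nešetřil's theorem on the complexity of colouring [11]. The homotopy argument in Lemma 4 goes back to Taylor [20] and was applied to graph colouring by Meyer and Opršal [15]. The link between minimal retracts and projections is known for posets [14]. We also use the standard gadgets of Geiger [9], the shift graphs of Erdős and Hajnal [8], and the idea of forcing a colouring by a product with a highly chromatic graph [21].

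**Outline of the article.** Section 2 fixes the terminology. Section 3 treats the cheap cases. Section 4 builds the targets in three stages and proves the dichotomy. Section 5 draws the consequences for complete operators, and Section 6 concludes.

## 2 Notation and Definitions

### 2.1 Notation

The language has infinitely many variables, a binary predicate $p$, and finitely many other symbols. We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$. The strict and symmetric parts of $\succeq$ are $\succ$ and $\sim$. Logarithms have base 2.

A *graph clause* is a clause whose literals all have the form $p(X,Y)$ with variables $X,Y$. We identify it with the digraph having an arc $X\to Y$ for each literal. Then $C\succeq D$ says that there is a homomorphism from $C$ to $D$, and we use this notation for all finite digraphs. Any clause that subsumes a graph clause is itself a graph clause.

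The disjoint union is $D+D'$. The product $D\times D'$ has an arc $(u,x)\to(v,y)$ whenever $u\to v$ and $x\to y$. A clause subsumes both $D$ and $D'$ iff it subsumes $D\times D'$, so the product is Plotkin's least general generalization [17].

$\mathcal G_n$ denotes the set of graph clauses with at most $n$ literals, up to renaming. Constants in asymptotic notation may depend on the fixed clause $C$.

### 2.2 Definitions

A *downward refinement operator* $\rho$ assigns to each clause a set of clauses that it subsumes.

- A step from $E$ to $E'\in\rho(E)$ is *improper* iff $E\sim E'$.
- $\rho$ is *complete* iff, whenever $C\succ D$, a finite chain of steps leads from $C$ to a clause equivalent to $D$.

For a graph clause $C$ we use the following notions.

- $\mathrm{down}(C,n)$ is the least size of a set $F$ of clauses such that every $D\in\mathcal G_n$ with $C\succ D$ satisfies $C\succ E\succeq D$ for some $E\in F$.
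- $\mathrm{up}(C,n)$ is defined in the same way with the order reversed.
- A *fan* below $C$ is a set of proper specializations of $C$ such that every clause subsuming two of them subsumes $C$.
- $C$ is *symmetric* iff the reverse of each arc is an arc. We then regard $C$ as an undirected graph.
- $C$ is *reduced* iff no proper subset is equivalent to it. Equivalently, every endomorphism of $C$ is an automorphism.
- A vertex set $W$ is *definable* iff for every vertex $v\notin W$ there are vertices $u,u'$ with $u\to w\to u'$ for all $w\in W$, but $u\not\to v$ and $v\not\to u'$.
- $C$ is *rich* iff it is reduced, all singletons are definable, and some definable set induces a symmetric, loopless, non-bipartite graph.

For example, $K_c$ is rich for $c\ge3$.

## 3 Cheap Proper Steps

We first record a general upper bound, together with the condition that will give our lower bounds.

**Lemma 1.** *If $\mathcal G_n$ contains a fan of size $N$ below $C$, then $N\le \mathrm{down}(C,n)\le(4en)^n$.*

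*Proof.* A proper specialization of $C$ subsumes at most one member of the fan. For the upper bound, take all targets as $F$. Each has at most $2n$ variables, so there are at most $\sum_{i\le n}\binom{4n^2}{i}\le(4en)^n$ of them. □

**Theorem 2.** *If a graph clause $C$ has $k$ connected components, then $\mathrm{up}(C,n)\le k$ for all $n$.*

*Proof.* For each component $C_i$, let $E_i$ be the disjoint union of all $D\in\mathcal G_n$ with $D\succeq C$ and $C_i\not\succeq D$. Then $E_i\succeq C$. Since $C_i$ is connected, $C_i\not\succeq E_i$, so $E_i\succ C$. If $D\in\mathcal G_n$ and $D\succ C$, then some $C_i$ does not subsume $D$, and hence $D\succeq E_i$. □

**Lemma 3.** *If a symmetric graph clause $C$ has a loop or is bipartite, then $\mathrm{down}(C,n)\le1$ for all $n$.*

*Proof.* If $C$ has a loop, every graph clause subsumes it and there are no targets. If $C$ is empty, $\{p(X,Y)\}$ serves all targets. Otherwise $C\sim K_2$. Directed cycles of prime power length are multiplicative: if a product of two digraphs maps to such a cycle, then so does one of the factors [10]. Since $K_2$ is a directed cycle of length 2, the product of all targets is a proper specialization of $C$. It subsumes every target. □

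The counterexamples of [12] are the loop, upward, and $K_2$, downward. Both therefore cost a single refinement once the size of the target is bounded.

## 4 Expensive Proper Steps

Until Theorem 9, fix a rich clause $C$ with vertex set $V$. Fix also a definable set $W$ that induces a symmetric, loopless, non-bipartite graph $H$.

Each target will store a large table, using one literal per entry. A homomorphism from the target to $C$ would have to select a row and a column. A chain of implications through the selected entry would then lead from true to false. The directions of the arcs along this chain spell out the entry. In the product of two different targets we select an entry where the tables differ, and there the chain breaks.

### 4.1 Gadgets

A *bigraph* is a finite bipartite graph $R$ with specified sides $R_0,R_1$. Homomorphisms of bigraphs preserve sides. A *retract* is a sub-bigraph onto which there is a homomorphism that fixes it pointwise. We call $R$ *stiff* if no vertex has its neighbourhood contained in that of another vertex on the same side.

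The power $R^k$ has sides $R_0^k,R_1^k$ and coordinatewise adjacency. A homomorphism $g:R^k\to R$ is *idempotent* if $g(x,\dots,x)=x$ for all $x$.

The bigraph $\tilde H$ has sides $W\times\{0\}$ and $W\times\{1\}$, with $(x,0)$ adjacent to $(y,1)$ iff $xy$ is an edge of $H$.

**Lemma 4.** *$\tilde H$ has a connected, stiff retract $R$ with more than one edge such that, for all $k$, every idempotent homomorphism $R^k\to R$ is a coordinate projection.*

*Proof.* For a bigraph $B$, let $P(B)$ consist of the pairs $(X_0,X_1)$ of nonempty sets $X_i\subseteq B_i$ that are completely joined to each other. Order these pairs by inclusion, and let $\|B\|$ be the space of the order complex of $P(B)$. Each edge of $B$ is a point of this space, and the space is connected if $B$ is. Homomorphisms induce continuous maps by taking images.

We use two standard facts [3]. The space of a product of finite posets is naturally the product of their spaces. Order-preserving maps $f\le f'$ are homotopic, by a homotopy that is stationary at elements where they agree.

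*Choice of $R$.* A non-bipartite component of $H$ gives a connected component $B$ of $\tilde H$. It is a retract, since everything else can be sent to one edge. Exchanging the two vertex sets of a pair is an automorphism of $P(B)$ of order two. It fixes no element, because $H$ has no loop, and hence it fixes no nonempty chain. Thus $\|B\|$ has even Euler characteristic and is not contractible.

Let $R$ be a retract of $B$ with as few vertices as possible such that $\|R\|$ is not contractible. It is connected and has more than one edge.

Suppose that the neighbourhood of $x$ is contained in that of $y\ne x$. Let $f$ send $x$ to $y$ and fix the other vertices. This is a retraction onto $R-x$. For $X\in P(R)$ we have $X\le X\cup f(X)\ge f(X)$. So the identity of $\|R\|$ is homotopic to a map through the contractible space $\|R-x\|$, a contradiction. Hence $R$ is stiff.

*Projections.* Fix an edge $e=(e_0,e_1)$ of $R$. By Whitehead's theorem, some homotopy group $G=\pi_i(\|R\|,e)$ with $i\ge1$ is nontrivial.

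Let $g:R^k\to R$ be idempotent, where $k\ge2$. For $x\in R_s$ put
$$g_j(x)=g(e_s,\dots,e_s,x,e_s,\dots,e_s),$$
with $x$ in place $j$. Then $g_j$ is an endomorphism of $R$ fixing $e$, so it induces an endomorphism $\gamma_j$ of $G$.

Taking images under $g$ gives an order-preserving map $\hat g:P(R)^k\to P(R)$. It satisfies $\hat g(X,\dots,X)\ge X$, with equality at $e$. The corresponding homotopy group of $\|R\|^k$ is $G^k$, so
$$\omega=\gamma_1(\omega)\cdots\gamma_k(\omega)\qquad\text{for all }\omega\in G. \tag{1}$$

We make two observations.

(a) *If $g_j$ is not bijective, some power of $\gamma_j$ is trivial.* Some power of $g_j$ is a retraction onto a smaller retract, whose space is contractible.

(b) *If $g_j$ is bijective, $g$ is the $j$th projection.* Say $j=1$, so that $g_1$ is an automorphism. Let $\bar y,\bar z$ be adjacent in $R^{k-1}$, and suppose that $g(\cdot,\bar y)$ agrees with $g_1$ on its side. For $x$ on the other side, $g(x,\bar z)$ is adjacent to every neighbour of $g_1(x)$. By stiffness it equals $g_1(x)$. Now $R^{k-1}$ is connected, since one coordinate can walk while the others move back and forth along edges. So $g(x,\bar y)=g_1(x)$ everywhere, and idempotence makes $g_1$ the identity.

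Let $k=2$, and suppose that neither $g_1$ nor $g_2$ is bijective. By (a), the kernel of $\gamma_1$ contains some $\omega\ne1$. By (1), $\gamma_2(\omega)=\omega$, which contradicts (a). So $g$ is a projection by (b).

For general $k$, apply the binary case to $(x,y)\mapsto g(y,\dots,y,x,y,\dots,y)$. It shows that each $g_j$ is either the identity or has image $e$. By (1), some $g_j$ is the identity, and (b) applies. □

Fix such an $R$ and a retraction $r:\tilde H\to R$. A *gadget* is a bigraph in which some vertices are *pinned* to vertices of $R$ on the same side. Some distinct unpinned vertices, all on one side, are its *terminals*. A *solution* is a homomorphism to $R$ that respects the pins.

**Lemma 5.** *Let $x\ne y$ lie on the same side of $R$.*

1. *There is a gadget of constant size, called a list, whose one terminal takes exactly the values $x,y$ in solutions.*
2. *There is a gadget of size $O(k)$, called a selector, whose $k$ terminals take exactly those tuples in $\{x,y\}^k$ that contain an $x$.*

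*Moreover, there are vertices $t_i\ne f_i$ in $R_{i\bmod2}$, for $i\ge0$, such that $t_it_{i+1}$, $f_if_{i+1}$ and $f_it_{i+1}$ are edges, but $t_if_{i+1}$ is not.*

*Proof.* Write a relation with $k'$ tuples as the rows of a matrix whose columns are distinct and nonconstant. Take $R^{k'}$, pin each $(v,\dots,v)$ to $v$, and use the columns as terminals. By Lemma 4 the solutions are the projections, so the terminals take exactly the given tuples. This gives the list.

It also gives a gadget for the triples $(u,v,u\vee v)$, where $x$ is read as 1 and $y$ as 0. Join $k$ copies by identifying each third terminal with the next first terminal. Pin the initial first terminal to $y$ and the final third terminal to $x$. With the second terminals as its terminals, this is a selector.

Finally, take a walk $c_0,c_1,c_2$ in $R$ with $c_0\ne c_2$. Given $c_i\ne c_{i+2}$, stiffness provides a neighbour $c_{i+3}$ of $c_{i+2}$ that is not adjacent to $c_i$. Then $c_{i+3}\ne c_{i+1}$, so the walk continues indefinitely. Dropping its first vertex if necessary, assume that $c_0\in R_0$. Put $t_i=c_i$ and $f_i=c_{i+2}$. □

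We read $t_i$ as true and $f_i$ as false. A single edge between consecutive lists $\{t_i,f_i\}$ and $\{t_{i+1},f_{i+1}\}$ then expresses an implication.

### 4.2 Networks and Plans

A walk in a digraph may follow arcs forwards ($+$) or backwards ($-$), and so it *spells* a word over $\{+,-\}$. For a vertex set $X$, let $X^+$ be the set of its successors and $X^-$ the set of its predecessors.

We need a connected digraph $S$ without directed cycles, of chromatic number greater than $|V|^{|V|}$, that satisfies
$$x\to y\leftarrow x'\to y'\quad\text{implies}\quad x\to y'. \tag{2}$$
The shift graph has vertices $(i,j)$ for $1\le i<j\le k$ and arcs $(i,j)\to(j,l)$. It has no directed cycle and satisfies (2). In a proper colouring, the sets of colours used on the vertices $(i,\cdot)$ differ for different $i$, so at least $\log k$ colours are needed. Fix a suitable component $S$ for large $k$. Let $L$ be its number of vertices plus 8.

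Let $m,d,q,\ell$ be positive integers with $m\le2^\ell$ and $dq\le2^\ell$. Take a set $A$ of size $m$ and a disjoint set $B$, divided into blocks $B_1,\dots,B_d$ of size $q$. A *table* $\varphi$ chooses an element $\varphi(a,j)\in B_j$ for each $a\in A$ and $j\le d$. There are $q^{md}$ tables.

Give the elements of $A$ distinct strings of $\ell$ bits, and do the same for $B$. Obtain the word $\langle x\rangle$ from the string of $x$ by replacing 0 with ${+}{+}{-}{-}$ and 1 with ${-}{-}{+}{+}$. Put
$$\alpha(a)=(+)^L\,({-}{-})\,\langle a\rangle\,({-}{-}{+}{+}),\qquad \beta(b)=({+}{+})\,\langle b\rangle\,({+}{+}{+}{+}).$$
Let $h$ be the length of $\alpha(a)$, and let $\lambda$ be the length of the concatenation $\alpha(a)(+)\beta(b)$.

The *network* $M_\varphi$ consists of:

- for each $a\in A$, a path $P_a$ from a vertex $s_a$ to $a$ that spells $\alpha(a)$;
- for each $j$ and $b\in B_j$, a path $Q_b$ from $b$ to a vertex $z_j$ that spells $\beta(b)$;
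- the arcs $a\to\varphi(a,j)$, called *links*.

The paths are disjoint except that those of block $j$ share $z_j$.

The *plan* $\Pi_\varphi$ is obtained from the network as follows. Identify all $s_a$ to a vertex $s$, and all $z_j$ to a vertex $z$. Then add a copy of $S$, with one arc from $s$ to a vertex that has no predecessor in $S$.

Each network vertex corresponds to a prefix of some word $\alpha(a)(+)\beta(b)$. Its *position* is the length of this prefix, and its *level* is the sum of the signs. Both are well defined on the plan outside $S$. There, every arc raises the level by one and joins consecutive positions. From the words we read off three facts:

- $s$ is the only vertex of level 0, and $z$ is the only one of level $L+5$.
- Links go from level $L-2$ to level $L-1$.
- All vertices of the paths $Q_b$ have level at least $L-1$.

**Lemma 6.** *Let $a\in A$ and $b\in B$, and suppose that $a\to b$ is not a link of $\Pi_\psi$. Write $\alpha(a)(+)\beta(b)=w_1\cdots w_\lambda$. Let $Y_i$ be the set of last vertices of walks in $\Pi_\psi$ that spell $w_1\cdots w_i$. Then*

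1. *$Y_\lambda=\emptyset$, and*
2. *$(Y_i^{-w_i})^{w_i}\subseteq Y_i$ for $1\le i\le\lambda$ with $i\ne h+1$.*

*Proof.* The only directed walks of length $L$ are the initial segments of the paths $P_{a'}$. Indeed, those that meet $S$ are shorter, and those that avoid both $S$ and the arcs of these segments have at most 7 arcs.

So a walk spelling $w_1\cdots w_i$ with $i\ge L$ starts at $s$ and enters some $P_{a'}$. Its level follows the partial sums of the word. These are positive, so it never returns to $s$ and never enters $S$.

If $i=\lambda$, the walk ends at level $L+5$, hence at $z$. Since $z$ has position $\lambda$, the position increases at every step. The walk therefore consists of some $P_{a'}$, a link, and some $Q_{b'}$. Its word forces $a'=a$ and $b'=b$, contrary to the assumption. This proves item 1.

For item 2, note that all arcs leaving $A$ and all arcs entering $B$ are links. We claim that (2) holds in the plan whenever the middle arc $x'\to y$ is not a link. We may assume that $x\ne x'$ and $y\ne y'$, so $x'$ has two successors and $y$ has two predecessors. Every arc of a path $P_{a'}$ or $Q_{b'}$ has an end with exactly one predecessor and one successor, because all runs of equal signs have length at least two. The arc into $S$ is the only arc entering its head. So the middle arc lies in $S$. The other two arcs then lie in $S$ as well, and the claim follows.

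Now take a walk spelling $w_1\cdots w_i$ with last vertex $v$, and let $v'\in(\{v\}^{-w_i})^{w_i}$. If the last arc is not a link, the claim lets us redirect the last step to $v'$. Hence $v'\in Y_i$.

Suppose that the last arc is a link. We cannot have $L<i\le h$, since the walk starts at $s$ and links join positions $h$ and $h+1$. We cannot have $i\ge h+2$, since both ends of the last arc then have level at least $L-1$. So $i\le L$, and the walk is directed. The longest directed walk ending at any vertex of $A$ has length exactly two. As $Y_{i-1}$ meets $A$, it therefore contains $A$. Thus $v'\in A^+\subseteq Y_i$. □

### 4.3 The Targets

We extend $M_\varphi$ to a digraph $D_\varphi$, and at the same time extend its homomorphism to $\Pi_\varphi$. A vertex is said to *lie over* its image in the plan. To *lay a gadget along an arc* of the plan, place its two sides over the two ends and direct all its edges like that arc. A network vertex of position $i$ is assigned side $i\bmod2$.

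1. **Lists.** Make each network vertex $v$ of position $i$, for $0<i<\lambda$, the terminal of a new list $\{t_i,f_i\}$. Lay it along the arc that joins $v$ to position $i-1$. For $v\in B$, use instead the arc that joins $v$ to position $i+1$.
2. **Selectors.** Make the vertices $s_a$ the terminals of a selector on $\{t_0,f_0\}$ that demands a $t_0$, laid along an arc at $s$. Make the vertices $z_j$ the terminals of a selector on $\{t_\lambda,f_\lambda\}$ that demands an $f_\lambda$, laid along an arc at $z$.
3. **Frame.** Delete all links but one from $\Pi_\varphi$, obtaining a connected digraph $\Pi^\circ$. Add $C\times\Pi^\circ$, with $(c,u)$ lying over $u$. Identify each gadget vertex that lies over $u$ and is pinned to $(c,0)$ or $(c,1)$ with the frame vertex $(c,u)$.
4. **Confinement.** For each vertex $v$ outside the frame, lying over $u$, choose an arc of the plan at $u$. If it is $u\to u'$, add $v\to(c,u')$ for every common successor $c$ of $W$. If it is $u'\to u$, add $(c,u')\to v$ for every common predecessor $c$ of $W$.

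By construction $D_\varphi\succeq\Pi_\varphi$. The target is $T_\varphi=C+D_\varphi$. For a constant $\kappa$ depending only on $C$, its number of literals is at most
$$md+\kappa(m+dq)\ell. \tag{3}$$

**Lemma 7.** *$D_\varphi\not\succeq C$.*

*Proof.* Suppose that $g$ is a homomorphism from $D_\varphi$ to $C$. Each plan vertex $u$ gives a map $g_u:V\to V$ by $g_u(c)=g(c,u)$. Since $S$ cannot be coloured with $|V|^{|V|}$ colours, some arc $u\to u'$ of $S$ has $g_u=g_{u'}$. This map is an endomorphism of $C$, hence an automorphism. After composing $g$ with its inverse, we may assume that it is the identity.

If $g_u$ is the identity and $u\to u'$ in $\Pi^\circ$, then $g_{u'}(c)$ is a successor of every predecessor of $c$. Since $\{c\}$ is definable, $g_{u'}(c)=c$. The same argument applies to an arc $u'\to u$. By connectivity, $g(c,u)=c$ on the whole frame. Confinement now forces all other vertices into $W$.

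Give a network or gadget vertex $v$ on side $\sigma$ the value $r(g(v),\sigma)$. This yields a solution of each gadget, and adjacent network vertices receive adjacent values. By the selectors, some $s_a$ is true and some $z_j$ is false. Follow $P_a$, the link to $b=\varphi(a,j)$, and $Q_b$. Every vertex on this path is true or false, and truth propagates along each edge by Lemma 5. So $z_j$ is true, a contradiction. □

**Lemma 8.** *If $\varphi\ne\psi$, then $D_\varphi\times D_\psi\succeq C$.*

*Proof.* It suffices to map $D_\varphi\times\Pi_\psi$ to $C$. Choose $a,j$ with $b=\varphi(a,j)\ne\psi(a,j)$, and take $w_i,Y_i$ from Lemma 6. Let $v_0,\dots,v_\lambda$ be the path in $M_\varphi$ formed by $P_a$, the link $a\to b$, and $Q_b$.

*Network.* To each network vertex $v$ we assign a set $X_v$ of vertices of $\Pi_\psi$. Put
$$X_{v_i}=Y_i\quad(i\ne h+1),\qquad X_b=Y_{h+1}\cup Y_{h+2}^-.$$
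Thus $X_{s_a}$ is the full set and $X_{z_j}$ is empty. On the paths $Q_{b'}$ with $b'\notin B_j$, let $X_v$ be the full set. On all remaining network vertices let it be empty.

Give $(v,x)$ the value true of the position of $v$ if $x\in X_v$, and the value false otherwise. We check that no edge leads from true to false in the direction of increasing position.

Along the chosen path this requires $X_{v_{i-1}}^{w_i}\subseteq X_{v_i}$. For $i\ne h+2$ it is immediate. For $i=h+2$ we have $w_i=+$, and Lemma 6 gives $X_b^+=Y_{h+2}$. The other paths have constant truth values. Links leaving $a'\ne a$ start at false, and the other links leaving $a$ end at true. So adjacent vertices receive adjacent values in $R$.

*Lists.* Consider the list at $v$. Let $\varepsilon=+$ if its arcs leave the side of $v$, and $\varepsilon=-$ otherwise. Then
$$(X_v^{\varepsilon})^{-\varepsilon}\subseteq X_v. \tag{4}$$
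For $v=v_i\ne b$ this is Lemma 6, because $\varepsilon=-w_i$. For $v=b$ we have $\varepsilon=+$ and $(X_b^+)^-=Y_{h+2}^-\subseteq X_b$. For full or empty sets it is trivial.

The list has a true solution and a false solution. For a list vertex $u$ on the side of $v$, evaluate $(u,x)$ by the true solution iff $x\in X_v$. On the opposite side, use the true solution iff $x\in X_v^\varepsilon$. Use the false solution in all other cases. By (4), both ends of any arc of the product use the same solution, so their values are adjacent. At the terminal this agrees with the value already assigned.

*Selectors.* The values at their terminals do not depend on $x$. Moreover $s_a$ is true and $z_j$ is false. Extend these values to one solution of each selector, and use it for every $x$.

Finally, replace each value in $R\subseteq W\times\{0,1\}$ by its first coordinate. Since $H$ is symmetric, all network and gadget arcs are preserved, whatever their direction. Send each $((c,u),x)$ with $(c,u)$ in the frame to $c$. This agrees with the pins and preserves the frame arcs. It also preserves the confinement arcs, because all other vertices are sent into $W$. □

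**Theorem 9.** *For every rich clause $C$ and all large $n$, the set $\mathcal G_n$ contains a fan below $C$ of size $2^{\,n\log n-O(n\log\log n)}$. Hence $\mathrm{down}(C,n)=n^{(1-o(1))n}$.*

*Proof.* By Lemma 7, $C\succ T_\varphi$. For $\varphi\ne\psi$, the product $T_\varphi\times T_\psi$ is the disjoint union of $D_\varphi\times D_\psi$ and three products with a factor $C$. It subsumes $C$ by Lemma 8. So the $q^{md}$ targets are pairwise inequivalent and form a fan.

Choose
$$\ell=\lceil\log n\rceil,\quad d=\ell^2,\quad q=\lfloor n/\ell^4\rfloor,\quad m=\lfloor(n-2\kappa n/\ell)/d\rfloor.$$
Both $m$ and $dq$ are at most $n/\ell^2$, so (3) is at most $n$. Also
$$md\log q=\bigl(n-O(n/\log n)\bigr)\bigl(\log n-O(\log\log n)\bigr).$$
Lemma 1 completes the proof. □

### 4.4 Which Clauses Are Expensive

**Theorem 10.** *Let $C$ be a symmetric graph clause. If $C$ has a loop or is bipartite, then $\mathrm{down}(C,n)\le1$. Otherwise $\mathrm{down}(C,n)=n^{(1-o(1))n}$.*

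*Proof.* The first case is Lemma 3. In the second, replace $C$ by a smallest retract. This is an equivalent reduced clause, and it is still symmetric, loopless and non-bipartite.

No vertex has its neighbourhood contained in that of another, since moving the first onto the second would be a non-injective endomorphism. So singletons are definable. The whole vertex set is vacuously definable. Thus $C$ is rich, and Theorem 9 applies. □

**Theorem 11.** *Form $C$ by including each literal $p(X_i,X_j)$, for $1\le i,j\le k$ and $i\ne j$, independently with probability $1/2$. With probability tending to 1 as $k\to\infty$, the clause $C$ is rich, and so $\mathrm{down}(C,n)=n^{(1-o(1))n}$ as $n\to\infty$.*

*Proof.* The pairs joined in both directions form the random graph $G(k,1/4)$. With probability tending to 1 it contains a triangle, and all its endomorphisms are bijective [4]. The second property makes $C$ reduced.

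Let $W$ have between one and three vertices, and let $v\notin W$. Each other vertex independently serves as the vertex $u$ in the definition of definability with probability at least $1/16$. The same holds for $u'$. So all such sets are definable, except with probability $O(k^4(15/16)^{k-4})$. This covers the singletons and the triangle. □

The fans carry over to definite clauses. Use the graph clauses as bodies under one fixed ground head. In a clause that subsumes such a target, the positive and negative literals share no variable, so the argument applies to the negative literals unchanged.

## 5 Complete Downward Refinement

A top-down search can discard a clause as soon as it fails to subsume the target. Even a perfect test for this does not help in finding the first proper step.

**Theorem 12.** *Let $C$ be rich. Suppose that a deterministic procedure learns about an unknown target $T\in\mathcal G_n$ with $C\succ T$ only by testing whether clauses of its choice subsume $T$. Then it needs $n^{(1-o(1))n}$ tests in the worst case to find any $E$ with $C\succ E\succeq T$.*

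*Proof.* We apply Angluin's adversary argument [1] to the fan of Theorem 9, of size $N$. Answer yes exactly for the clauses that subsume $C$. A positive answer excludes no member of the fan, and a negative answer excludes at most one. After fewer than $N-1$ tests two members remain, and no output is correct for both. □

We now answer Question 2. Let $|E|$ be the number of literals of $E$, counted with repetitions if the operator keeps them.

**Theorem 13.** *Let $C$ be rich, let $k>0$, and let $\rho$ be a complete downward operator for the unrestricted search space. Suppose that for graph clauses $E$ the set $\rho(E)$ has $O(|E|^k)$ members, each with at most $|E|+O(1)$ literals. Then there is a $T\in\mathcal G_n$ with $C\succ T$ such that every $\rho$-chain from $C$ to an equivalent of $T$ begins with at least $(1/k-o(1))n$ improper steps.*

*Laird's operator satisfies these assumptions with $k=2$, and it reaches every such target in at most $3n+O(1)$ steps.*

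*Proof.* Take the fan of Theorem 9, of size $N$. Suppose that each member has a chain beginning with at most $t$ improper steps. We may assume that $t\le n/k$.

The clauses on these initial segments are equivalent to $C$, so they are graph clauses. They have $O(n)$ literals, and hence at most $\Delta=O(n^k)$ refinements each. So there are at most $(t+1)\Delta^{t+1}$ possibilities for the first clause not equivalent to $C$. That clause subsumes the target of its chain, and it can subsume only one member of the fan. Therefore $(t+1)\Delta^{t+1}\ge N$, which gives $t\ge(1/k-o(1))n$.

Laird's operator [13] unifies two variables, substitutes a most general term, or adds a most general literal. It thus has $O(|E|^2)$ refinements, each with at most one more literal. If $C\theta\subseteq T$, it reaches $C\theta$, up to renaming and repetitions, by $O(1)$ unifications. Each missing literal then takes one addition and at most two unifications. □

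## 6 Conclusions and Future Research

The two nonexistence theorems of [12] have the same form, but they hide very different costs. For graph clauses and targets of bounded size, a constant number of proper generalizations always suffices, although these may be very large. For proper specializations of $K_3$, or of a typical loopless clause, no choice of refinements improves the exponent of listing all targets. Among operators with polynomial branching and bounded growth per step, the worst-case number of improper steps of Laird's operator can be reduced by at most a constant factor.

We have not classified the clauses that are neither symmetric nor rich, and we do not know all the growth rates that $\mathrm{down}(C,n)$ can have. Our lower bounds allow the operator to use any additional symbols, but the matching upper bound counts only targets over one binary predicate. The exact exponent for targets of higher arity remains open.
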